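# THE IDEAL RATE OF CONVERGENCE FOR ESTIMATES OF THE FAILURE RATE FUNCTION IN MODELS CLOSED UNDER AGEING

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask when the failure rate at a given age can be estimated from $n$ lifetimes with a mean square error of order $1/n$. We consider models of continuous failure rates that are closed under ageing, that is, which contain the residual life distributions of their members. Suppose that the failure rates lie between two positive constants, and that the value at age zero can be estimated, uniformly over the model, with relative mean square error $(A+o(1))/n$. We show that the model then has metric dimension at most $A$ in the Hellinger distance, and that this bound is sharp. Neither differentiability nor convexity is assumed. We next treat every age, for closed convex models of at most exponential growth that contain a sufficiently large failure rate. For these we give necessary and sufficient spectral conditions for the rate $1/n$ to be attainable at all positive ages, and at some age. Whenever the rate is attainable in such a model, a kernel estimator with a fixed kernel of bounded support attains it.

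## 1. Introduction and Summary

The failure rate function $h$ is commonly estimated by the kernel method of Watson and Leadbetter (1964). With a nonnegative kernel the mean square error (MSE) is typically of order $n^{-4/5}$, and the generalized jackknife of Gray and Schucany (1972) improves the exponent. Singpurwalla and Wong (1980), abbreviated SW, use the sinc kernel to come within a logarithmic factor of $n^{-1}$, which they call the *ideal* rate. They expect that rate, where it is possible, from indefinite jackknifing, and conjecture that this leads to a kernel that is not in $L^1$. They leave open when the ideal rate is possible.

For densities on the whole line, the ideal rate is possible in infinite dimensional models. The sinc kernel attains it for band-limited densities [Davis (1977), Ibragimov and Khas'minskii (1982)]. Our goal is to find out what corresponds to this for lifetimes. We consider models that are *closed under ageing*: a failure rate that is allowed for a new device is also allowed for a used one. This holds for any class defined by bounds on $h$ and its derivatives that do not depend on age.

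In Section 3 we show that the ideal rate at age zero forces finite dimension. Let $A$ be the upper limit of $n$ times the minimax relative MSE for $h(0)$, in a model of positive failure rates with finite lifetimes. Every subfamily satisfying a mild growth condition (Definition 3.1), with metric dimension $d$ and tail index $\xi$, obeys
$$A\ \ge\ d+2\xi .$$
For failure rates between two positive constants $\xi=0$, and the bound is sharp for every positive integer $d$. Thus the error in estimating one number limits the number of parameters of the whole model.

In Sections 4 and 5 we consider all ages, for the closed convex models of Definition 4.1. Such a model has a critical age, above which the ideal rate is attainable and below which it is not. We bound this age on both sides in terms of the spectrum of the model. The bounds decide exactly when it is zero and when it is finite. In Section 6 we show that when it is zero, an ordinary symmetric $L^1$ kernel with a *fixed* bandwidth $b$ attains the ideal rate at all ages $x\ge b$. We also give infinite dimensional examples.

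Earlier work on fast rates treats particular smoothness classes; see Belitser (1998), Efromovich (2016), and Berg et al. (2020). The idea of converting predictions into a code, whose redundancy is at least $(d/2)\log n$, is due to Rissanen (1984). Haussler and Opper (1997) relate redundancy to metric dimension. Atar and Weissman (2012) and No and Weissman (2014) relate it to the accumulated error of causal filters. Wu and Verdú (2011) compare Bayes risk with dimension for a scalar in Gaussian noise. The new step in Section 3 is to code the sample *backwards in age*, so that an estimator of $h(0)$ alone yields a code for the entire sample.

For convex models, the reduction to two-point problems is in the spirit of Donoho and Liu (1991). Reproducing filters for finite dimensional shift-invariant spaces of sequences are studied by Ostrovskii (2024), following Juditsky and Nemirovski. Bounded point evaluations on spans of exponentials go back to Clarkson and Erdős (1943); see also Luxemburg and Korevaar (1971). The closest analytic result is Koosis's (1957) description of the invariant subspaces of $L^2(0,\infty)$ on which translation is compact; see also Baranov (2006). Our condition $\tau=0$ is his. Estimation at a point needs more than compactness, and this brings in a second index $\sigma$.

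## 2. Preliminaries: Ageing and Kernel Estimates

A *failure rate* is a continuous function $h\ge0$ on $[0,\infty)$. We write $H(t)=\int_0^t h$ and $\bar F=1-F=e^{-H}$. If $H(\infty)<\infty$, the lifetime may be infinite. For any function $g$ let $g_s(t)=g(s+t)$, so that $h_s$ is the failure rate of the residual life at age $s$.

**Definition 2.1:** A set $\mathcal H$ of failure rates is *closed under ageing* if $h_s\in\mathcal H$ whenever $h\in\mathcal H$ and $s\ge0$.

Let $X_{(1)}\le\dots\le X_{(n)}$ be an ordered sample. For a real kernel $k\in L^2(0,T)$ put
$$\hat h[k]=\sum_{j:\,X_{(j)}\le T}\frac{k(X_{(j)})}{n-j+1}. \tag{2.1}$$
The usual kernel estimator of $h(x)$ has $k(t)=b^{-1}K((t-x)/b)$. The following fact is standard.

**Lemma 2.1:** Uniformly over failure rates with a common bound on $[0,T]$,
$$n\,E\Big(\hat h[k]-\int_0^T kh\Big)^2\to\int_0^T k^2h/\bar F .$$

*Proof:* Let $N(t)$ be the number of lifetimes that are at least $t$. The difference $\hat h[k]-\int kh\,1\{N>0\}$ is a martingale integral with variance $\int k^2h\,E[N^{-1}1\{N>0\}]$ [Aalen (1978)]. Since $N(t)$ is binomial and $\bar F$ is bounded below, $nE[N^{-1}1\{N>0\}]\to1/\bar F$ uniformly. The remainder $\int kh\,1\{N=0\}$ is bounded, and vanishes outside an event of probability $F(T)^n$. //

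## 3. The Ideal Rate at Age Zero and the Dimension of the Model

In this section $\mathcal H$ is closed under ageing, and its members are positive with $H(\infty)=\infty$. The minimax relative MSE at age zero is
$$R_n=\inf_{\hat h}\ \sup_{h\in\mathcal H}E_h\big(\hat h/h(0)-1\big)^2,$$
where the infimum is over all estimators based on $n$ lifetimes. It is nonincreasing in $n$.

**Definition 3.1:** A nonempty family $\mathcal G\subset\mathcal H$ is *regular* if there is a constant $C$ such that, for all $h\in\mathcal G$ and $s\le t$,
$$|\log h(0)|\le C,\qquad |\log h(t)-\log h(s)|\le C\{1+H(t)-H(s)\}. \tag{3.1}$$
Its *tail index* is
$$\xi=\liminf_{u\to\infty}\ \inf_{h\in\mathcal G}\frac{-\log h(H^{-1}(u))}{u}.$$

Any family lying between two positive constants is regular, with $\xi=0$. Gompertz and Pareto families with compact parameter sets are also regular. For a Pareto law, $\xi$ is the extreme value index.

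Let $M(\delta)$ be the largest number of members of $\mathcal G$ whose Hellinger distances are all at least $\delta$. The distance is the $L^2$ distance between the square roots of the densities. The *metric dimension* of $\mathcal G$ is
$$\dim\mathcal G=\limsup_{\delta\to0}\frac{\log M(\delta)}{\log(1/\delta)}.$$

Write the sample in decreasing order, $Z_1>\dots>Z_n$. Put $Z_{n+1}=0$ and $\Delta_m=Z_m-Z_{m+1}$. The variables $Y_m=m\{H(Z_m)-H(Z_{m+1})\}$ are independent standard exponentials, and the density of $(\Delta_1,\dots,\Delta_n)$ is
$$p_h=\prod_{m=1}^n p_m,\qquad p_m=m\,h(Z_m)e^{-Y_m}.$$

We need two lemmas. The first turns estimators of $h(0)$ into an approximation of $p_h$.

**Lemma 3.1:** Let $\mathcal G$ be regular, and fix $\varepsilon>0$ and an integer $\nu\ge1$. For $\nu\le m\le n$, let $G_m$ be a symmetric statistic of $m$ lifetimes that is bounded below by a positive constant. Put
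$$\alpha_m(t)=E_{h_t}[G_m/h(t)]-1,\qquad \beta_m(t)=-E_{h_t}\log[G_m/h(t)],$$
and suppose that $E_h\alpha_m(Z_m)<\infty$. Then there is a function $q\ge0$, not depending on $h$, with $\int q\le1$ and
$$E_h\log\frac{p_h}{q}\le\sum_{m=\nu}^n E_h\{\alpha_m(Z_m)+\beta_m(Z_{m+1})\}-(\xi-\varepsilon)\log n+O(\log\log n), \tag{3.2}$$
uniformly in $h\in\mathcal G$ and in the choice of the $G_m$.

*Proof:* For $t<Z_m$ write $G_m(t)=G_m(Z_1-t,\dots,Z_m-t)$. This depends only on $\Delta_1,\dots,\Delta_{m-1}$ and $Z_m-t$. Let $q=\prod q_m$, where
$$q_m=m\,G_m(Z_{m+1})\exp\Big\{-m\int_{Z_{m+1}}^{Z_m}G_m(t)\,dt\Big\}\quad(m\ge\nu),$$
$$q_m=\{\pi\Delta_m(1+\log^2\Delta_m)\}^{-1}\quad(m<\nu).$$
Each $q_m$ is a function of $\Delta_1,\dots,\Delta_m$ whose integral over $\Delta_m$ is at most one. Hence $\int q\le1$.

Let $m<\nu$. By (3.1),
$$|\log\{m\,h(Z_m)\Delta_m\}-\log Y_m|\le C(1+Y_m),\qquad |\log h(Z_m)|\le2C+CH(Z_1).$$
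Since $EH(Z_1)\le1+\log n$, we have $E|\log\Delta_m|=O(\log n)$. Jensen's inequality now gives
$$E\log(p_m/q_m)\le O(1)+2\log(1+E|\log\Delta_m|)=O(\log\log n).$$

Let $m\ge\nu$. Then
$$\log\frac{p_m}{q_m}=\log\frac{h(Z_m)}{h(Z_{m+1})}-\log\frac{G_m(Z_{m+1})}{h(Z_{m+1})}+\Big\{m\int_{Z_{m+1}}^{Z_m}G_m(t)\,dt-Y_m\Big\}. \tag{3.3}$$
Given $Z_{m+1}=t$, the $m$ residual lifetimes are an ordered sample from $h_t$. The second term of (3.3) therefore has mean $E\beta_m(Z_{m+1})$.

The residual lifetimes are also an ordered sample from $h_t$ given that exactly $m$ devices survive to a fixed age $t$. Thus
$$E\Big[m\int_{Z_{m+1}}^{Z_m}G_m(t)\,dt\Big]=\int_0^\infty m\binom nm F^{n-m}(t)\bar F^m(t)h(t)\{1+\alpha_m(t)\}\,dt.$$
The factor in front of the braces is the density of $Z_m$. So the third term of (3.3) has mean $E\alpha_m(Z_m)$.

The first terms of (3.3) add up to $\log h(Z_\nu)-\log h(0)$. By Definition 3.1, $\log h\le C_\varepsilon-(\xi-\varepsilon)H$ for all $h\in\mathcal G$. Finally, $EH(Z_\nu)=\sum_{m=\nu}^n1/m=\log n+O(1)$. //

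The second lemma passes from squared error to the logarithmic terms in (3.2) with an arbitrarily small loss in the constant. Put $r_m=R_m+m^{-2}$.

**Lemma 3.2:** Suppose that $R_m=O(m^{-3/4})$, and let $0<\eta<1$. For each $m$ divisible by 3 there are a statistic $g\ge0$ of $m$ lifetimes and numbers $\zeta(h)$, with $|\zeta(h)|\le r_m^{1/2}$, having the following property. For all $h\in\mathcal H$ and $w>0$, the ratio $U=g/h(0)$ satisfies
$$E_h(U+w)-1\le\zeta(h)+C_\eta m^{-9/8}+w,$$
$$-E_h\log(U+w)\le-\zeta(h)+\frac{1+\eta}{2(1-\eta)}\,r_m+C_\eta m^{-3/2}\log^+(1/w).$$
The constant $C_\eta$ does not depend on $m$, $h$ or $w$.

*Proof:* Take a nonnegative estimator $g'$ with maximum relative MSE at most $r_m$. On each third of the sample take one with maximum relative MSE at most $r_{m/3}$, and let $g''$ be the median of these three. Put $g=\max\{g',g''/(1+\eta)\}$.

Let $\Omega$ be the event $|g''/h(0)-1|\le\eta$. If it fails, two of the three independent estimators have relative error greater than $\eta$. Hence
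$$P(\Omega^c)\le3(r_{m/3}/\eta^2)^2=O(m^{-3/2}).$$
On $\Omega$ we have $U\ge(1-\eta)/(1+\eta)$ and $|U-1|\le|g'/h(0)-1|$. Thus $\zeta(h)=E[(U-1)1_\Omega]$ has the stated bound.

Since $g$ is at most the largest of the four estimators, $E[(U-1)^+]^2\le4r_{m/3}$. The Schwarz inequality gives $E[(U-1)1_{\Omega^c}]\le C_\eta m^{-9/8}$, which proves the first assertion.

For the second, use on $\Omega$ the inequality
$$-\log(U+w)\le-\log U\le-(U-1)+\frac{(U-1)^2}{2\min(U,1)},$$
and use $-\log(U+w)\le\log^+(1/w)$ on $\Omega^c$. //

**Theorem 3.3:** Let $\mathcal H$ be a model of positive failure rates with $H(\infty)=\infty$ that is closed under ageing. Let $\mathcal G\subset\mathcal H$ be regular, with tail index $\xi$. Suppose that, for some $\kappa\ge0$,
$$A=\limsup_{n\to\infty}\ nR_n/(\log n)^\kappa<\infty .$$

(i) If $\kappa=0$, then $\dim\mathcal G+2\xi\le A$.

(ii) If $\kappa>0$, then $\displaystyle\limsup_{\delta\to0}\frac{\log M(\delta)}{\{\log(1/\delta)\}^{\kappa+1}}\le\frac{2^\kappa A}{\kappa+1}$.

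In particular, if the members of $\mathcal H$ lie between two positive constants, then $\dim\mathcal H\le\limsup nR_n$.

*Proof:* Fix $\varepsilon>0$, and choose $\eta\in(0,1)$ with $(1+\eta)^2/(1-\eta)\le1+\varepsilon$. Let $m_j=3j^3$, and let $\nu=m_{j_0}>C$ be large. For $m_j\le m<m_{j+1}$, take the statistic $g$ of Lemma 3.2 for sample size $m_j$. Average it over all ordered subsamples of size $m_j$, and add $\ell=n^{-C-1}$. Call the result $G_m$.

Since $h_t\in\mathcal H$, Lemma 3.2 applies to $h_t$ with $w=\ell/h(t)$. Averaging preserves the mean, and cannot increase the mean of the negative logarithm. The two bounds of that lemma therefore hold for $\alpha_m(t)$ and $\beta_m(t)$, with $m_j$ in place of $m$. We insert them in (3.2) and consider the resulting terms in turn.

(a) Within a block $m_j\le m<m_{j+1}$, the terms $\zeta(h_{Z_m})-\zeta(h_{Z_{m+1}})$ telescope. Each block contributes at most $2r_{m_j}^{1/2}=O(j^{-9/8})$, so the total is $O(1)$. The terms $C_\eta m_j^{-9/8}$ also have a bounded sum over $m$.

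(b) For $m\ge\nu$, (3.1) gives
$$E[1/h(Z_m)]\le e^{2C}Ee^{CH(Z_\nu)}=e^{2C}\prod_{i=\nu}^n(1-C/i)^{-1}=O(n^C).$$
The terms $w$ thus contribute $O(1)$. This also shows that $E\alpha_m(Z_m)<\infty$.

(c) We have $E\log^+\{h(Z_{m+1})/\ell\}\le(2C+1)\log n+3C$. The coefficients $C_\eta m_j^{-3/2}$ of these terms sum to $O(\nu^{-1/2})$. For large $\nu$ the contribution is at most $\varepsilon\log n+O(1)$.

(d) For large $j_0$ and $j\ge j_0$, we have $m_{j+1}-m_j\le(1+\eta)(m_j-m_{j-1})$. Since $r_m$ decreases, the terms $r_{m_j}$ sum to at most $(1+\eta)\sum_{m\le n}r_m$.

It follows that, for large $n$,
$$\sup_{h\in\mathcal G}E_h\log\frac{p_h}{q}\le L_n:=\frac{1+\varepsilon}{2}\sum_{m\le n}R_m-(\xi-3\varepsilon)\log n. \tag{3.4}$$

Let $\delta_n=n^{-1/2}(\log n)^{\kappa+1}$, and fix a positive $K>\limsup L_n/(\log n)^{\kappa+1}$. Consider $M\le\exp\{K(\log n)^{\kappa+1}\}$ members of $\mathcal G$ at mutual distances at least $\delta_n$. Maximum likelihood identifies the true one with error probability at most $M\exp(-n\delta_n^2/2)=o(1)$.

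The average of $E_h\log(p_h/q)$ over these members is at least the mutual information between the sample and a uniformly chosen member. Fano's inequality therefore gives
$$(1-o(1))\log M-\log2\le L_n .$$
By the choice of $K$, the largest permitted value of $M$ violates this inequality for large $n$. Hence no separated set is that large, and the inequality holds with $M=M(\delta_n)$.

Now $\sum_{m\le n}R_m\le(A+o(1))(\log n)^{\kappa+1}/(\kappa+1)$ and $\log(1/\delta_n)\sim\frac12\log n$. Since $M(\delta)$ is monotone, both assertions follow on letting $\varepsilon\to0$. //

### 3.1 Sharpness of the bound

**Theorem 3.4:** For every integer $d\ge1$ and every $\varepsilon>0$, there is a model closed under ageing, lying between two positive constants, with $\dim\mathcal H=d$ and $\limsup nR_n\le d+\varepsilon$.

*Proof:* Let $V$ be the real span of $\cos jt$ and $\sin jt$ for $1\le j\le d/2$, together with the constants if $d$ is odd. For small $\eta>0$ let
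$$\mathcal H=\{1+g:\ g\in V,\ \sup|g|\le\eta\}.$$
The Hellinger distance on $\mathcal H$ is comparable to a norm on $V$. It is bounded above by means of (4.3) below. It dominates $\sup|F_1-F_2|$, and hence a multiple of $\sup_{t\le1}|H_1-H_2|$. Thus $\dim\mathcal H=d$.

Let $e_1,\dots,e_d$ be an orthonormal basis of $V$ in $L^2(e^{-t}dt)$. Integration by parts gives $e_j(0)^2=1-2\langle e_j',e_j\rangle$. Differentiation has trace zero on $V$, so $\sum e_j(0)^2=d$. This is the squared norm of the functional $g\mapsto g(0)$.

The Gram matrix on $[0,T]$ converges as $T\to\infty$. For large $T$ there is therefore a kernel $k$ with $\int_0^Tkg=g(0)$ on $V$ and $\int_0^Tk^2e^t\,dt\le d+\varepsilon/2$. Lemma 2.1, applied to the estimator $1+\hat h[k]-\int k$, gives
$$\limsup nR_n\le(1+\eta)(1-\eta)^{-2}e^{\eta T}(d+\varepsilon/2).$$
Now take $\eta$ small. //

The term $2\xi$ is illustrated by the Pareto failure rates $h(t)=1/(\theta+\xi t)$, $\theta>0$. With $\xi$ known, Theorem 3.3 gives $A\ge1+2\xi$. With $\xi$ ranging over $[0,\xi_1]$, $\xi_1>0$, small two-parameter subfamilies give $A\ge2+2\xi_1$. These are exactly the asymptotic relative variances of the maximum likelihood estimator of $\theta$, the second taken at $\xi_1$ [cf. Smith (1987)].

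## 4. Kernel Estimates That Attain the Ideal Rate in Convex Models

For $\gamma\ge0$, let $C_\gamma$ be the Banach space of continuous functions with finite norm $\sup_t e^{-\gamma t}|g(t)|$.

**Definition 4.1:** A *convex model* is a closed convex set $\mathcal H\subset C_\gamma$ of failure rates that is closed under ageing and contains some $h^*$ with $\inf h^*>2\gamma$.

For $\gamma=0$ the last requirement asks only for one member bounded away from zero. For any $\gamma$, it holds if the model contains all exponential distributions.

**Definition 4.2:** The ideal rate is *attainable at age $x$* if some sequence of estimators of $h(x)$ has MSE $O(n^{-1})$ for each $h\in\mathcal H$. No uniformity in $h$ is required.

Fix $c$ with $2\gamma<c<\inf h^*$. Let $W$ be the complex linear span of the functions $e^{-ct/2}h(t)$, $h\in\mathcal H$. It is a subspace of $L^2(0,\infty)$, whose norm we write $\|\cdot\|$, and it is invariant under $f\mapsto f_s$. We write $\hat k(z)=\int_0^\infty k(t)e^{-zt}dt$.

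On any invariant space of continuous square integrable functions, the inequality
$$|f(x)|\le \mathrm{const}\cdot\|f\| \tag{4.1}$$
is equivalent, by the Riesz theorem, to the existence of $k\in L^2(0,\infty)$ with
$$f(x+s)=\int_0^\infty k(t)f(s+t)\,dt\qquad\text{for all }s\ge0. \tag{4.2}$$
We shall twice use the fact that *(4.2) passes to continuous $L^2$ limits*. Indeed, the limit satisfies it for almost every $s$, and both sides are continuous in $s$.

**Lemma 4.1:** If the ideal rate is attainable at age $x$ in a convex model, then (4.1) holds on $W$.

*Proof:* The set $\mathcal H'=\{h\in\mathcal H:h\ge c\}$ is complete, and by Fatou's lemma the MSE is lower semicontinuous on it. So $\mathcal H'$ is the union, over $m$, of the closed sets on which $\mathrm{MSE}\le m/n$ for all $n\ge m$. By Baire's theorem one of these contains a relative neighbourhood of some $h^0$. Moving $h^0$ slightly towards $h^*$, we may assume that $\inf h^0>c$.

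Take distinct $g^1,g^2\in\mathcal H$. Put $g=g^1-g^2$, $I=\int g^2e^{-ct}dt$, and
$$h^i=(1-s)h^0+sg^i,\qquad s=\{c/(2nI)\}^{1/2}.$$
For large $n$ both $h^i$ lie in the neighbourhood. The Kullback–Leibler divergence for one observation is
$$\int\bar F^1\Big\{h^1\log\frac{h^1}{h^2}-h^1+h^2\Big\}\le\int\bar F^1\frac{(h^1-h^2)^2}{h^2}, \tag{4.3}$$
where the superscripts label the two distributions. This is at most $s^2I/c=1/(2n)$. By Pinsker's inequality the two sample distributions are at total variation distance at most $1/2$. Le Cam's two-point bound gives $s^2g(x)^2/8\le m/n$, that is, $g(x)^2\le16mI/c$.

By convexity, every real linear combination of differences of members of $\mathcal H$ is a multiple of a single difference. Thus (4.1) and (4.2) hold on the invariant subspace $W_0\subset W$ spanned by the differences.

Now $W$ is spanned by $W_0$ and $f^*=e^{-ct/2}h^*$. If $f^*$ is in the closure of $W_0$, then (4.2) passes to it. Otherwise the coefficient of $f^*$ is a bounded functional on $W$, and (4.1) again extends to $W$. //

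**Lemma 4.2:** If (4.1) holds on $W$, then there are $\varepsilon>0$ and $C_1$ such that, for $f\in W$,
$$\int_0^\infty|f(t)|^2e^{2\varepsilon t}dt\le C_1^2\|f\|^2,\qquad |f(t)|\le C_1e^{-\varepsilon t}\|f\|\quad(t\ge x). \tag{4.4}$$

*Proof:* Extend $f$ by zero to negative arguments. For real $s$, let $r(s)$ be the left side of (4.2) minus the right side. Then $r(s)=0$ for $s\ge0$, and $|r(s)|\le|f(x+s)|+\|k\|\|f\|$ for $s<0$. Since $f(t)=O(e^{-(c/2-\gamma)t})$, Fubini's theorem gives, for $0<\operatorname{Re}z<c/2-\gamma$,
$$\int_{-\infty}^0r(s)e^{zs}ds=D(z)\int_0^\infty f(t)e^{zt}dt,\qquad D(z)=e^{-xz}-\hat k(z). \tag{4.5}$$

On each vertical line in this strip, $\hat k(z)\to0$ at infinity. So $D$ is not identically zero, and we can choose a line $\operatorname{Re}z=\varepsilon$ in the strip that contains none of its zeros. On this line $|D|$ is bounded below. The $L^2$ norm of $r(s)e^{\varepsilon s}$ is at most a constant times $\|f\|$, so Plancherel's theorem gives the first inequality. The second follows from $|f(x+s)|\le\|k\|\|f_s\|$. //

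**Theorem 4.3:** For a convex model and an age $x\ge0$, the following are equivalent:

(i) the ideal rate is attainable at age $x$;

(ii) the inequality (4.1) holds on $W$;

(iii) there are $T<\infty$ and a real $k\in L^2(0,T)$ with $h(x)=\int_0^Tkh$ for all $h\in\mathcal H$.

When they hold, the estimator (2.1) with the kernel $k(\cdot-s)$ attains the ideal rate at age $x+s$, for every $s\ge0$. They hold at $x=0$ if and only if $\mathcal H$ lies in a finite dimensional space of exponential polynomials.

*Proof:* Lemma 4.1 shows that (i) implies (ii). Under (ii), the first part of (4.4) gives $\|f\|^2\le2\int_0^T|f|^2$ on $W$, for a suitable $T$. Evaluation at $x$ is then bounded in the norm of $L^2(0,T)$. The Riesz theorem gives (iii), after we take real parts. Applying (iii) to $h_s$ and using Lemma 2.1 gives (i) and the assertion about later ages.

Let (ii) hold with $x=0$, and let $f^1,\dots,f^N$ be orthonormal in $W$. We argue as in Grothendieck (1954). By (4.4), $\sum_j|f^j(t)|^2\le C_1^2e^{-2\varepsilon t}$ for all $t\ge0$, and integration gives $N\le C_1^2/(2\varepsilon)$. So $W$ is finite dimensional. The translations form a continuous matrix semigroup on it, and its members are therefore exponential polynomials. Conversely, (ii) is automatic in finite dimension. //

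## 5. The Critical Age and the Spectrum

By Theorem 4.3, every convex model has a *critical age* $x^*\in[0,\infty]$. The ideal rate is attainable for $x>x^*$ and is not attainable for $x<x^*$. Let $\overline W$ be the closure of $W$ in $L^2(0,\infty)$.

**Definition 5.1:** The *spectrum* is the list of numbers $\mu$ with $\operatorname{Re}\mu>0$ and $e^{-\mu t}\in\overline W$. The multiplicity of $\mu$ is the largest $m\le\infty$ such that $t^je^{-\mu t}\in\overline W$ for all $j<m$. Let $\mathcal E$ be the closed span of all these functions. With sums taken over the list, and with $\inf\emptyset=\infty$, put
$$a=\inf\{s\ge0:\ f_s\in\mathcal E\text{ for all }f\in W\},$$
$$\sigma=\inf\Big\{x>0:\ \sum_\mu e^{-2x\operatorname{Re}\mu}<\infty\Big\},$$
$$\tau=\limsup_{|\omega|\to\infty}\psi(\omega),\qquad\psi(\omega)=\sum_\mu\frac{2\operatorname{Re}\mu}{|\mu-i\omega|^2}.$$

A component $e^{-\lambda t}$ of the failure rates corresponds to $\mu=\lambda+c/2$. The number $a$ is the age after which the model is generated by such components.

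We use the factorization theory of the Hardy spaces $\mathbb H^2$ and $\mathbb H^\infty$ of the right half-plane [Hoffman (1962)], and the following two theorems.

*Beurling–Lax* [Lax (1959)]. The Laplace transforms of a nonzero closed subspace of $L^2(0,\infty)$ that is invariant under translation to the right form a space $\Theta\mathbb H^2$, where $\Theta$ is inner.

*Hörmander* [(1965), Theorem 2.2.1′, in one variable]. Let $\varphi$ be subharmonic in the plane, with distributional Laplacian at least a positive continuous function $w$. If $g$ is locally square integrable and $\iint|g|^2e^{-2\varphi}/w<\infty$, then $\bar\partial v=g$ has a solution with $\iint|v|^2e^{-2\varphi}<\infty$.

Throughout this section $z=u+i\omega$.

**Lemma 5.1:** If the ideal rate is attainable at age $x$ in a convex model, then $a+\max(\sigma,\tau)\le x$.

*Proof:* By Theorem 4.3, (4.2) holds on $W$ with a kernel $k$ of bounded support. The function $D$ of (4.5) is then entire, and bounded for $u\ge0$. Also $D(z)-e^{-xz}\to0$ as $|\omega|\to\infty$, uniformly for $0\le u\le1$.

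Let $\mathcal N$ consist of all $\phi\in L^2(0,\infty)$ with $\int\phi f=0$ for every $f\in W$. It is closed and invariant under translation to the right. Integrating (4.2) against $e^{-s}ds$ shows that $\mathcal N$ contains the function with transform $D(z)/(1+z)$. Its transforms therefore form a space $\Theta\mathbb H^2$, where $\Theta$ divides the inner factor of $D$. Since $D$ is analytic across the imaginary axis,
$$\Theta(z)=e^{-a_0z}B(z),$$
where $a_0\ge0$ and $B$ is a Blaschke product.

A function belongs to $\overline W$ exactly when it annihilates $\mathcal N$. Hence the zeros of $B$ are the spectrum, and the annihilator of $\mathcal E$ has transforms $B\mathbb H^2$. It follows that, for $f\in L^2(0,\infty)$,
$$f\in\overline W\iff f_{a_0}\in\mathcal E. \tag{5.1}$$
In particular $a\le a_0$. Since $D$ has finitely many zeros with $0\le u\le1$, there is an $\eta>0$ with $\operatorname{Re}\mu\ge\eta$ on the spectrum.

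We next bound $\tau$. The function $D/\Theta$ is in $\mathbb H^\infty$, and its boundary modulus $|D(i\omega)|$ tends to one at infinity. The Poisson formula gives $\limsup_{|\omega|\to\infty}|D/\Theta|(u+i\omega)\le1$ for fixed $u\in(0,1]$. Thus
$$\limsup_{|\omega|\to\infty}\{-\log|\Theta(u+i\omega)|\}\le xu .$$
On the other hand, $-\log y\ge(1-y^2)/2$ and $|z+\bar\mu|\le(1+u/\eta)|\mu-i\omega|$. Therefore
$$-\log|\Theta(z)|\ge a_0u+\sum_\mu\frac{2u\operatorname{Re}\mu}{|z+\bar\mu|^2}\ge a_0u+\frac{u\,\psi(\omega)}{(1+u/\eta)^2}.$$
Dividing by $u$, and letting $|\omega|\to\infty$ and then $u\to0$, we obtain $a_0+\tau\le x$.

Finally we bound $\sigma$. Orthonormalize the functions $t^je^{-\mu t}$, taking lower powers first, to obtain $e_1,e_2,\dots$. Translation by $s$ is triangular in this basis, with diagonal entries $e^{-\mu_is}$. Hence
$$e^{-2s\operatorname{Re}\mu_i}\le\int_s^\infty|e_i|^2 .$$
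By (5.1), the functions $e_i(t-a_0)1\{t>a_0\}$ are orthonormal members of $\overline W$. By (4.4), every member of $\overline W$ has a version that is continuous on $[x,\infty)$ and satisfies the pointwise bound there. Consequently $\sum_i|e_i(t-a_0)|^2\le C_1^2e^{-2\varepsilon t}$ for $t>x$. Integration gives $\sum_i e^{-2(x-a_0)\operatorname{Re}\mu_i}<\infty$, so that $a_0+\sigma\le x$. //

For the converse we construct one kernel that removes the bias of infinitely many components at once. Define
$$J(\sigma,\tau)=\inf_{0<\theta<1}\frac{\sigma+\tau\operatorname{artanh}\theta}{\theta}.$$
Then $J(\sigma,0)=\sigma$, $J(0,\tau)=\tau$, and $J(\sigma,\tau)\le2\sigma+\tau\log3$.

**Lemma 5.2:** Take any list of numbers $\mu$ in the right half-plane whose indices $\sigma$ and $\tau$ are finite, and let $y>J(\sigma,\tau)$. Then there is a $k\in L^2(0,y)$ such that $e^{-yz}-\hat k(z)$ vanishes on the list, with at least the listed multiplicities.

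*Proof:* Choose $x\in(J,y)$, $\theta\in(0,1)$ and $\ell>\tau$ such that
$$\kappa:=\theta x-\ell\operatorname{artanh}\theta>\sigma .$$
Then $\ell<x$.

*Step 1: removing finitely many points.* Since $\sigma<\infty$, only finitely many $\operatorname{Re}\mu$ lie below any given bound. Since $\tau<\infty$, the series for $\psi$ converges locally uniformly. After removing finitely many points we may therefore arrange that $\psi(\omega)\le\ell$ for all $\omega$, and that $\theta\operatorname{Re}\mu\ge1$.

By linear independence, there is a $k_0\in L^2(0,y-x)$ such that $e^{-(y-x)z}-\hat k_0(z)$ vanishes at the removed points. It suffices to find $k_1\in L^2(0,x)$ such that $e^{-xz}-\hat k_1(z)$ vanishes at the remaining ones, since the product of these two functions has the required form. If no points remain, take $k_1=0$.

*Step 2: two estimates.* Let $B$ be the Blaschke product of the remaining points, and let $\rho(\omega)=\min_\mu|\mu-i\omega|$. We claim that
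$$-\log|B(u+i\omega)|\le\ell\rho(\omega)\operatorname{artanh}\theta\qquad(0\le u\le\theta\rho(\omega)). \tag{5.2}$$
Write $p=\operatorname{Re}\mu$ and $r=|\mu-i\omega|$. Using the convexity of $\operatorname{artanh}$ twice, we get
$$\log\Big|\frac{z+\bar\mu}{z-\mu}\Big|=\operatorname{artanh}\frac{2up}{r^2+u^2}\le\frac{2p}{r}\operatorname{artanh}\frac ur\le\frac{2p}{r^2}\,\rho\operatorname{artanh}\theta .$$
Summation over $\mu$ gives (5.2).

We also have
$$\int(1+\rho)^3e^{-2\kappa\rho}\,d\omega<\infty. \tag{5.3}$$
To see this, choose $\kappa_1>\sigma$ and $\kappa_2>0$ with $\kappa_1^2+\kappa_2^2<\kappa^2$. The integrand is at most a constant times
$$\sum_\mu\exp\{-2\kappa_1\operatorname{Re}\mu-2\kappa_2|\omega-\operatorname{Im}\mu|\},$$
which is integrable.

*Step 3: a subharmonic weight.* Let $\varphi_0=\log|B|$ for $u\ge0$, and $\varphi_0=-\ell u$ for $u<0$. The product $B$ is analytic across the imaginary axis. There $|B|=1$ and $\partial_u\log|B|=-\psi(\omega)$. So $\varphi_0$ is continuous across the axis, and its $u$-derivative jumps by $\ell-\psi(\omega)\ge0$. Hence $\varphi_0$ is subharmonic. Put
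$$\varphi=\varphi_0+\varepsilon\big(\sqrt{1+u^2}-u\big),\qquad\varepsilon=(x-\ell)/2 .$$
Its Laplacian is at least $w=\varepsilon(1+u^2)^{-3/2}$. Moreover $\varphi_0\le\varphi\le\varepsilon+xu^-$, where $u^-=\max(-u,0)$.

*Step 4: interpolation.* Let $\chi=0$ for $u\le\theta\rho(\omega)-1$ and $\chi=1$ for $u\ge\theta\rho(\omega)$, with $\chi$ linear in $u$ in between. This function is Lipschitz, vanishes for $u\le0$, and equals one near each $\mu$.

Put $g=e^{-xz}\bar\partial\chi$. It is supported in the intermediate band, where (5.2) shows that $|g|^2e^{-2\varphi}/w$ is at most a constant times $(1+\rho)^3e^{-2\kappa\rho}$. By (5.3) and Hörmander's theorem, there is a $v$ with $\bar\partial v=g$ and $\iint|v|^2e^{-2\varphi}<\infty$. The function
$$\Phi=e^{-xz}\chi-v$$
is entire.

Near a point $\mu$ of multiplicity $m$, the function $v=e^{-xz}-\Phi$ is analytic, and $e^{-2\varphi}$ is comparable to $|z-\mu|^{-2m}$. Integrability forces $v$ to vanish there to order at least $m$.

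*Step 5: the support of the kernel.* Since $\theta x\ge\kappa$, (5.3) gives $\iint|e^{-xz}\chi|^2<\infty$. With the upper bound on $\varphi$, this shows that $\iint|\Phi|^2e^{-2xu^-}<\infty$. The mean value inequality on unit discs now yields
$$\int|\Phi(u+i\omega)|^2d\omega\le\mathrm{const}\cdot e^{2xu^-}\qquad\text{for all }u.$$
By the Paley–Wiener theorem, applied in each half-plane, $\Phi=\hat k_1$ with $k_1\in L^2(0,x)$. //

**Theorem 5.3:** The critical age of a convex model (Definition 4.1) satisfies
$$a+\max(\sigma,\tau)\ \le\ x^*\ \le\ a+J(\sigma,\tau).$$
Consequently:

(i) the ideal rate is attainable at every positive age if and only if $a=\sigma=\tau=0$;

(ii) it is attainable at some age if and only if $a$, $\sigma$ and $\tau$ are finite;

(iii) if $\sigma=0$ or $\tau=0$, then $x^*=a+\sigma+\tau$.

*Proof:* The lower bound is Lemma 5.1. For the upper bound, suppose that the indices are finite, and let $y>J$ and $s>a$. The kernel of Lemma 5.2 satisfies $\int_0^yk(t)t^je^{-\mu t}dt=y^je^{-\mu y}$ for each function in Definition 5.1. So (4.2), with $y$ in place of $x$, holds on their linear span, which is invariant. It passes to the continuous members of $\mathcal E$, and in particular to $f_s$ for $f\in W$. Thus $|f(s+y)|\le\|k\|\|f\|$, and Theorem 4.3 applies at age $s+y$. //

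## 6. A Comparison with the Usual Kernel Estimates

The usual estimators, including the Fourier integral estimator, remove their bias by letting the bandwidth tend to zero. When the ideal rate is attainable at all positive ages, this is unnecessary.

**Theorem 6.1:** Suppose that the ideal rate is attainable at every positive age in a convex model.

(i) For each $b>0$ there is a continuous symmetric kernel $K$ of integral one, vanishing outside $[-1,1]$, such that
$$\sum_{j=1}^n\frac1{(n-j+1)b}K\Big(\frac{X_{(j)}-x}{b}\Big) \tag{6.1}$$
has MSE $O(n^{-1})$ for every $x\ge b$ and every $h\in\mathcal H$.

(ii) For all $x>0$ and $\delta>0$, the ideal rate at age $x$ is attainable from a life test that is stopped at time $\delta$.

*Proof:* By Theorem 5.3, $a=\sigma=\tau=0$, and so $W\subset\mathcal E$. Add the point $c/2$, which represents the constants, to the spectrum. This does not change $\sigma$ or $\tau$. For $y>0$ take $k$ from Lemma 5.2, and put $L(t)=\operatorname{Re}\{e^{ct/2}k(y-t)\}$ on $(0,y)$. As in the preceding proof,
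$$\int_0^yL=1,\qquad h(x)=\int_0^yL(t)h(x-t)\,dt\quad(x\ge y,\ h\in\mathcal H). \tag{6.2}$$

For (i), take $y=b/2$. Put $\check L(t)=L(-t)$ and $P=L+\check L-L*\check L$. Then $P$ is symmetric, square integrable, of integral one, and supported in $[-y,y]$. The function $h-L*h$ vanishes on $[y,\infty)$, and convolution with $\check L$ involves only later ages. Hence $P*h=h$ on $[y,\infty)$. The convolution $P*P$ is continuous and reproduces $h$ on $[b,\infty)$. Take $K(t)=b(P*P)(bt)$ and apply Lemma 2.1.

For (ii), take $y=\min(x,\delta)$. For $g$ in the span of $\mathcal H$ and $t\ge y$, (6.2) gives $|g(t)|^2\le\|L\|^2\int_0^t|g|^2$. By Gronwall's inequality, $|g(x)|^2\le\mathrm{const}\cdot\int_0^y|g|^2$. So $h(x)$ is reproduced by a kernel in $L^2(0,y)$, and Lemma 2.1 applies. //

The kernel in (i) can be approximated uniformly, to within $n^{-1}$, by symmetric step functions on $[-1,1]$ of integral one. By Lemma 2.1 with $k=1$, the resulting change in (6.1) has mean square $O(n^{-2})$. Such a step function is a linear combination of rectangular kernels with weights summing to one. In this broad sense, jackknifing more and more estimators does attain the ideal rate in these models, as SW expected. The weights depend on the model, however, and the limiting kernel is in $L^1$.

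### 6.1 Examples of models with zero, positive and infinite critical age

In (i) and (ii), $\mathcal H$ consists of the nonnegative members of the uniformly closed real span of the constants and the stated functions. The spectrum contains the corresponding exponents. If these satisfy the Blaschke condition, the spectrum contains nothing else, and $a=0$.

(i) Take $e^{-\lambda_jt}$ with $0<\lambda_1<\lambda_2<\cdots$. If $\sum1/\lambda_j<\infty$, then $\sigma=0$, and $\tau=0$ by dominated convergence. If the sum diverges, then $\tau=\infty$. So the ideal rate is attainable at every positive age or at none, according as this sum converges or diverges. It is never attainable at age zero. In the convergent case, the members with $\frac12\le h\le2$ show that Theorem 3.3 does not extend to positive ages.

(ii) For $\beta>0$ take $j^{-\beta t/2}\cos(2^jt)$ and $j^{-\beta t/2}\sin(2^jt)$, $j\ge1$. Here $\operatorname{Re}\mu_j=(c+\beta\log j)/2$, and so $\sigma=1/\beta$. At most two of the frequencies $\pm2^j$ lie within $2^{j-1}$ of a given $\omega$. Their terms in $\psi(\omega)$ are at most $2/\operatorname{Re}\mu_j$, which tends to zero as $|\omega|\to\infty$. The other terms tend to zero and are dominated by $8\cdot4^{-j}\operatorname{Re}\mu_j$. Thus $\tau=0$, and the critical age is exactly $1/\beta$.

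(iii) If $x^*<\infty$, then (4.5) holds with $k$ and $r$ of bounded support. The Laplace transform of every member of the model is then meromorphic in the whole plane. This fails for the used Weibull failure rate $\beta(1+t)^{\beta-1}$ with noninteger $\beta>0$, whose transform is asymptotic to $\Gamma(\beta+1)z^{-\beta}$ as $z\downarrow0$. It also fails for the band-limited failure rate $1+(\sin t/t)^2$, because the second derivative of its transform has simple poles. A convex model containing either of these does not admit the ideal rate at any age.

(iv) Suppose that a convex model is also closed under stretching of the time scale, so that it contains $\rho h(\rho t)$ for $h\in\mathcal H$ and $0<\rho<1$. If $x^*<\infty$, Theorem 4.3 gives a nonzero signed measure $\Lambda=\delta_x-k(t)dt$ of bounded support such that
$$\int h(s+\rho t)\,d\Lambda(t)=0\qquad(s\ge0,\ 0<\rho<1).$$
Let $d$ be the order of the first nonzero moment of $\Lambda$. Smoothing in $s$ and letting $\rho\to0$ shows that $h^{(d)}=0$. Hence such a model admits the ideal rate at some age if and only if it consists of polynomials of bounded degree.

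## 7. Concluding Remarks

The ideal rate is much more restrictive for failure rates than for densities on the line. For failure rates between two positive constants, closure under ageing and a uniform rate $n^{-1}$ at age zero already imply finite dimension. At positive ages there are infinite dimensional convex models with the ideal rate. By Example (iv), however, each of them is tied to a time scale. They thus require prior knowledge of the kind that SW regard as a practical drawback. The kernels may also take negative values, but replacing an estimate by its positive part never increases its MSE.

Some questions remain open. Theorem 3.3 gives a necessary condition only, and we have no characterization without convexity. When $\sigma$ and $\tau$ are both positive and finite, Theorem 5.3 locates the critical age only between two bounds. Definition 4.1 excludes models in which every failure rate tends to zero, and the class of integrable failure rates considered by SW. Finally, we have not determined the limit of the classical jackknife that cancels successive powers of the bandwidth. Theorem 4.3 shows that, in a convex model, a kernel outside $L^1$ is never needed for the ideal rate.
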